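\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\XH}{X_{\mathrm{HBL}}}
\newcommand{\sz}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ev}{ev}

\title{Communication Bounds for Loop Nests with Arbitrary Strides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communication lower bounds for loop nests are usually derived from H\"older-Brascamp-Lieb (HBL) inequalities. They are known to be attainable when the subscript coefficients are fixed and the loops are long. In a convolution, however, the strides are parameters, and they affect the answer. We determine how much the HBL method can lose when strides and loop bounds are arbitrary. We consider rectangular, freely reorderable nests of bounded depth, with one affine access to each of $m$ arrays and no repeated iterations. For three arrays we give a closed formula for the optimal communication, in mixed precision, up to a factor depending only on the depth. For $m\ge4$ arrays of one-word entries and a cache of $M$ words, the worst-case ratio of the optimal communication to the best HBL bound is $M^{m-2\sqrt m+o(1)}$. The ratio is unbounded but subpolynomial for four arrays, and polynomial from five arrays on. Our worst-case nests have strides and loop bounds much larger than $M$.
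\end{abstract}

\section{Introduction}\label{sec:intro}

The time and energy used by an array computation are often dominated by communication between a cache and main memory. There is a general method for bounding this cost. An HBL inequality limits the number of iterations that one cacheful of data can support, and hence gives a lower bound \cite{cdksy13}. Demmel and Rusciano \cite{dr16} showed that a tiling attains the bound when the loops are long enough, with constants that depend on the subscripts. Dinh and Demmel \cite{dd20} allowed arbitrary loop bounds when every subscript is a single loop index.

Convolution layers fall outside both results. They have subscripts such as $\sigma i+j$, where the stride $\sigma$ is a parameter and the loop over $j$ may be short. Demmel and Dinh \cite{dd18} handled this nest by splitting $j$ into a quotient and a remainder modulo $\sigma$. This gives an HBL inequality whose constant depends on the strides and the filter size. They proved attainability by a computer analysis of 200 parameter regions. Chen, Demmel, Dinh, Haberle and Holtz \cite{chen22} added explicit constants, mixed precisions and parallel bounds. In this paper we ask whether that success reflects a general principle. If the constant in an HBL inequality may depend on the strides and loop bounds in any way, does the best such inequality always give the true communication cost?

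Our first contribution is a positive answer for three arrays. The bound of \cite{chen22} turns out to be, up to constants, one case of a formula that holds for every three-array nest in our model. Our second contribution is a negative answer for four or more arrays, together with the exact exponent of the worst-case loss. With one-word entries, the best HBL bound can always be attained within a factor $M^{m-2\sqrt m+o(1)}$, and there are nests with very large strides for which this exponent is needed. The three cases $m\le3$, $m=4$ and $m\ge5$ parallel the finite, tame and wild cases of the problem of classifying $m$ subspaces of a vector space \cite{bgp73,eckert}, although our proofs use no classification.

Section~\ref{sec:prelim} gives the model, the results and the tools we quote. Sections~\ref{sec:three} and~\ref{sec:many} treat three arrays and many arrays, each with lower bounds followed by attainability. Section~\ref{sec:cnn} evaluates the three-array formula for convolution layers.

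\section{Preliminaries}\label{sec:prelim}

\subsection{Loop Nest and Memory Model}\label{sec:model}

A \emph{nest} of depth $d$ with $m$ arrays is a program
\[
\text{for } x\in\Omega:=\prod_{i=1}^d\{0,\dots,L_i-1\}:\qquad \text{operate on } A_1(\phi_1x),\dots,A_m(\phi_mx).
\]
The $\phi_j$ are integer linear maps with arbitrary entries, which we call strides. Constant offsets play no role, and after relabeling entries we may take $\phi_j:\Z^d\to\Z^d$. The arrays do not overlap, and each is either read or accumulated into. The $G:=|\Omega|$ iterations may be run in any order. We assume that no iteration is repeated, meaning that $(\phi_1,\dots,\phi_m)$ is injective on $\Omega$. Thus
\begin{equation}\label{eq:inj}
|V|\le\prod_j|\phi_jV|\qquad\text{for all }V\subseteq\Omega.
\end{equation}
We write $B:=\Omega-\Omega$, and $kA$ for the $k$-fold sumset of a set $A$.

An entry of $A_j$ occupies $p_j>0$ words. The cache holds $M\ge m\max_jp_j$ words and starts empty. An iteration needs its $m$ entries in cache. For an output array this means a partial sum, which starts at zero and must eventually be stored, that is, added to main memory. Charging an extra load for each store would change the cost by at most a factor of two. Let $X$ be the least number of words loaded and stored by any execution. Clearly $X\ge X_0:=\sum_jp_j|\phi_j\Omega|$.

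For a budget $\bM=(M_1,\dots,M_m)\in[1,\infty)^m$, the size of the largest tile is
\[
\tau(\bM):=\max\{|V|:V\subseteq\Omega,\ |\phi_jV|\le M_j\text{ for all }j\}.
\]
An \emph{HBL inequality for the nest} is a pair $C>0$, $s\in[0,\infty)^m$ such that
\begin{equation}\label{eq:hbl}
|V|\le C\prod_j|\phi_jV|^{s_j}\qquad\text{for every nonempty }V\subseteq\Omega.
\end{equation}
Both $C$ and $s$ may depend on the strides and loop bounds, so the small filter inequalities of \cite{dd18,chen22} are included. Let $\beta(\bM)$ be the infimum of $C\prod_jM_j^{s_j}$ over all such pairs. Then $\tau\le\beta$. Unless stated otherwise, $M_j=M/p_j$. The best bound the method can give is, up to constants,
\[
\XH:=MG/\beta(\bM).
\]

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $m$ unless we say otherwise. In particular they never depend on strides, loop bounds or precisions. Lemma~\ref{lem:tiles} shows that $X\gtrsim\XH$ whenever $X_0\ge M$. When $X_0<M$, everything fits in cache and $X=X_0$.

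\subsection{Our Results}\label{sec:results}

For three arrays and $J\subseteq\{1,2,3\}$, define
\begin{align*}
k_J&:=|\{a\in B:\phi_ja=0\text{ for all }j\in J\}|,\\
\mathcal T&:=\{(a_1,a_2,a_3)\in B^3:\ \phi_1a_1=\phi_2a_2=\phi_3a_3=0,\ a_1+a_2+a_3=0\},\qquad R:=|\mathcal T|.
\end{align*}
Thus $R$ counts the triangles whose $j$th side keeps the entry of $A_j$ fixed. For matrix multiplication $R=1$. For the convolution layer of \cite{chen22} it is comparable to the filter size divided by the product of the strides.

\begin{theorem}\label{thm:three}
Every nest with three arrays satisfies $\beta\asymp\tau$ for all budgets, and
\[
X\asymp Y:=\max\left\{\max_{\emptyset\ne J\subseteq\{1,2,3\}}\frac{G\prod_{j\in J}p_j}{k_JM^{|J|-1}},\ \ \frac{G\,(p_1p_2p_3)^{1/2}}{(RM)^{1/2}}\right\}.
\]
\end{theorem}

A parallel version is given in Corollary~\ref{cor:par}. With more arrays, HBL bounds are still attainable up to a controlled loss.

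\begin{theorem}\label{thm:upper}
Let $m\ge4$, $\rho:=1-2/\sqrt m$ and $\varepsilon>0$. There is $C=C(d,m,\varepsilon)$ such that every nest of depth $d$ with $m$ arrays satisfies, for all budgets,
\[
\beta(\bM)\le C\,(M_1\cdots M_m)^{\rho+\varepsilon}\,\tau(\bM).
\]
Moreover, $X\le C\prod_j(M/p_j)^{\rho+\varepsilon}\cdot\XH$.
\end{theorem}

When all $p_j=1$, the loss is $M^{m-2\sqrt m+m\varepsilon}$. The exponent $m-2\sqrt m$ is optimal, and $\varepsilon$ cannot be removed when $m=4$.

\begin{theorem}\label{thm:lower}
Let all $p_j=1$, and let $M\ge m$ be an integer.
\begin{enumerate}
\item[(a)] For $m\ge5$ there is a nest of depth $m$ with $m$ arrays and $X_0\ge M$ such that
\[
X\gtrsim\frac{G}{M^{\sqrt m-1}}\qquad\text{and}\qquad\XH\lesssim\frac{G}{M^{m-\sqrt m-1}}.
\]
In particular, $X\gtrsim M^{m-2\sqrt m}\XH$.
\item[(b)] There is a nest of depth $2$ with four arrays and $X_0\ge M$ such that $X\gtrsim e^{c\sqrt{\log M}}\XH$, where $c>0$ is absolute.
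\end{enumerate}
\end{theorem}

These nests depend on $M$, so there is no conflict with \cite{dr16}, where the subscripts are fixed before $M$ grows.

\subsection{The H\"older-Brascamp-Lieb Inequality and Other Tools}\label{sec:tools}

\begin{theorem}[Discrete HBL, {\cite[Theorem 1.4 and Proposition 2.2]{cdksy15}}]\label{thm:HBL}
Let $\psi_j$ be homomorphisms from $\Z^D$ to finitely generated abelian groups, and let $s_j\ge0$. If $\rank H\le\sum_js_j\rank\psi_jH$ for all subgroups $H$, then $|V|\le\prod_j|\psi_jV|^{s_j}$ for all finite nonempty $V\subseteq\Z^D$.
\end{theorem}

We also quote the following facts about finite nonempty sets.
\begin{itemize}
\item \emph{Path counting} \cite[Lemma 2.1]{kt99}. For any maps $f_1,\dots,f_k$ on $V$, at least $|V|^{k+1}/\prod_j|f_jV|$ tuples $(x_0,\dots,x_k)\in V^{k+1}$ satisfy $f_j(x_{j-1})=f_j(x_j)$ for all $j$.
\item \emph{Sumset inequalities} \cite{tv06}. In an abelian group, $|A_1-A_3||A_2|\le|A_1-A_2||A_2-A_3|$ (Ruzsa's triangle inequality). If $|A_1+A_2|\le K|A_2|$, then $|kA_1-kA_1|\le K^{2k}|A_2|$ (Pl\"unnecke-Ruzsa).
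\item \emph{Balog-Szemer\'edi-Gowers (BSG)} \cite[Theorem 2.29]{tv06}. Let $\Gamma\subseteq A_1\times A_2$ have at least $N^2/K$ elements. Suppose that $A_1$, $A_2$ and $\{x+y:(x,y)\in\Gamma\}$ each have at most $N$ elements. Then there are $A_i'\subseteq A_i$ with $|A_i'|\ge(2K)^{-C}N$ and $|A_1'+A_2'|\le(2K)^CN$, where $C$ is absolute.
\item \emph{Transcendental dilates} \cite{cl22}. There is an absolute $c>0$ such that $|\{x+\zeta y:x,y\in A\}|\ge e^{c\sqrt{\log|A|}}|A|$ for all $A\subset\R$ and all transcendental $\zeta\in\R$.
\end{itemize}

The next lemma relates tiles to communication. Its lower bound is the usual segment argument \cite{cdksy13,chen22}.

\begin{lemma}\label{lem:tiles}
\begin{enumerate}
\item[(a)] For any budget and $K\ge1$, if $V\subseteq kB$ and $|\phi_jV|\le KM_j$ for all $j$, then $|V|\le(2k)^d(3K)^m\tau(\bM)$.
\item[(b)] A set $V\subseteq\Omega$ with all $|\phi_jV|\lesssim M/p_j$ can be executed by moving $O(\sum_jp_j|\phi_jV|)$ words.
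\item[(c)] We have $X\lesssim MG\log(2\tau)/\tau$. If $X_0\ge M$, then $X\gtrsim MG/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), cover $kB$ by $(2k)^d$ translates of $\Omega$, and split each $\phi_jV$ into at most $3K$ parts of size at most $M_j$. This splits $V$ into pieces of size at most $\tau$. For (b), use parts of size at most $M/(mp_j)$ instead. There are $O(1)$ pieces, and each fits in cache.

For the upper bound in (c), translate a largest tile by a uniformly random element of $B$. A given point of $\Omega$ is covered with probability $\tau/|B|\ge2^{-d}\tau/G$. So some $\lceil2^d(G/\tau)\log\tau\rceil$ translates leave at most $G/\tau$ points uncovered. Apply (b) to the new points of $\Omega$ in each translate, and to each leftover point.

For the lower bound, cut an execution into at most $X/M+1$ segments, each moving at most $2M$ words. An entry used in a segment is moved during it, or is in cache at its start or end. These entries occupy at most $4M$ words, so by (a) the segment has $O(\tau)$ iterations. Hence $G\lesssim(X/M+1)\tau$, and $X\ge X_0\ge M$ finishes the proof.
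\end{proof}

\section{Three Array Communication Bounds}\label{sec:three}

\subsection{Derivation of New Bounds}

The following lemma replaces the splitting of loop indices in \cite{dd18,chen22} by a count of paths.

\begin{lemma}\label{lem:threeHBL}
For every nonempty $V\subseteq\Omega$ and every $J\subseteq\{1,2,3\}$,
\[
|V|\le k_J\prod_{j\in J}|\phi_jV|\qquad\text{and}\qquad|V|^2\lesssim R\,|\phi_1V||\phi_2V||\phi_3V|.
\]
\end{lemma}

We first record a covering fact. A \emph{lattice box} is a set $\Lambda\cap Q$, where $\Lambda\le\Z^D$ and $Q=\prod_i[-q_i,q_i]$. Cut the doubled box $2Q$ into $4^D$ translates of $Q/2$, and choose a point of $\Lambda$ in each one that has any. This shows that
\begin{equation}\label{eq:cover}
\Lambda\cap2Q\ \text{ is covered by $4^D$ translates of }\ \Lambda\cap Q.
\end{equation}
Both $B$ and $\mathcal T$ are lattice boxes.

\begin{proof}[Proof of Lemma~\ref{lem:threeHBL}]
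The first inequality holds because the fibers of $(\phi_j)_{j\in J}$ on $\Omega$ have at most $k_J$ points.

For the second, consider paths $(x_0,x_1,x_2,x_3)\in V^4$ with $\phi_jx_{j-1}=\phi_jx_j$. There are at least $|V|^4/\prod_j|\phi_jV|$ of them. If two paths have the same endpoints, the differences of their $j$th steps are vectors $a_j\in2B\cap\ker\phi_j$ with sum zero. These vectors and one path determine the other path. By \eqref{eq:cover}, at most $4^{3d}R$ paths share given endpoints, so there are at most $4^{3d}R|V|^2$ paths.
\end{proof}

Consequently
\begin{equation}\label{eq:taustar}
\beta(\bM)\lesssim\tau^*(\bM):=\min\Big\{\min_{J\subseteq\{1,2,3\}}k_J\prod_{j\in J}M_j,\ (RM_1M_2M_3)^{1/2}\Big\}.
\end{equation}

\subsection{Attainability}

We construct a tile of size $\tau^*$ by treating the set of triangles as another three-array problem. This imitates the reflection functors of \cite{bgp73}.

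A \emph{datum} is a lattice box $B\subseteq\Z^D$ with three linear maps for which $k_{\{1,2,3\}}=1$. The quantities $k_J$, $\mathcal T$, $R$ and $\tau^*$ are defined as before, and our constants now depend on $D$. A \emph{block} is a finite set $W=-W$ containing $0$ such that $2W$ is covered by $O(1)$ translates of $W$. Lattice boxes are blocks, and so are linear images of blocks and sums of boundedly many blocks.

Blocks can be enlarged to a prescribed size. Suppose that $W$ is a block, $B'$ is a lattice box and $a\le|B'|$. Then there is a block $W'$ with
\begin{equation}\label{eq:grow}
W\subseteq W'\subseteq W+B',\qquad a\le|W'|\lesssim\max\{a,|W|\}.
\end{equation}
Indeed, start from $W+B'$ and repeatedly halve the box defining $B'$, until the sum equals $W$. By \eqref{eq:cover}, each halving reduces the size of the sum by at most a factor $4^D$. One of these sums is the required $W'$.

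\begin{lemma}\label{lem:block}
For every datum and budget, there is a block $W\subseteq kB$, with $k=O(1)$, such that $|W|\ge\tau^*$ and $|\phi_jW|\lesssim M_j$ for all $j$.
\end{lemma}

\begin{proof}
The \emph{derived datum} is $\mathcal T$ with the maps $\pi_j(a_1,a_2,a_3)=a_j$. Throughout, let $\{i,j,l\}=\{1,2,3\}$. The parameters of the derived datum are
\[
k'_\emptyset=R,\qquad k'_{\{i\}}=k_{\{j,l\}},\qquad k'_J=1\ \text{ for }|J|\ge2,\qquad R'=1.
\]
The last equality holds because a triangle of the derived datum has sides $(0,a,-a)$, $(-a,0,a)$ and $(a,-a,0)$, with $a\in B$ in all three kernels. So the second derived datum is $\{0\}$, for which the lemma is trivial. It therefore suffices to deduce the lemma for a datum from the lemma for its derived datum.

Put $\tau^*=\tau^*(\bM)\ge1$ and $n_j:=\max\{1,\tau^*/M_j\}$. We claim that
\begin{equation}\label{eq:nj}
n_j\le\min\{k_{\{j\}},\tau^*\},\qquad n_jn_l\le\tau^*k_{\{j,l\}},\qquad n_1n_2n_3\le\min\{(\tau^*)^2,\tau^*R\}.
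\end{equation}
If every factor on the left of an inequality equals $\tau^*/M_j$, the inequality follows from \eqref{eq:taustar} and $M_j\ge1$. If some factor equals $1$, the inequality is trivial or follows from the preceding ones and $k_{\{j,l\}}\le R$.

By \eqref{eq:nj}, each of
\[
R,\qquad k_{\{j,l\}}n_i,\qquad n_jn_l,\qquad n_1n_2n_3,\qquad(n_1n_2n_3)^{1/2}
\]
is at least $n_1n_2n_3/\tau^*$. These are the terms of \eqref{eq:taustar} for the derived datum with budget $(n_1,n_2,n_3)$. Hence a bounded sumset of $\mathcal T$ contains a block $S$ with $|S|\ge n_1n_2n_3/\tau^*$ and $|\pi_jS|\lesssim n_j$.

Apply \eqref{eq:grow} with $B'=B\cap\ker\phi_j$ to enlarge $\pi_jS$ to a block $W_j\subseteq\ker\phi_j$ with $|W_j|\asymp n_j$. Adding an element of $S$ to a triple does not change its sum. So every element of $W_1+W_2+W_3$ is the sum of at least $|S|$ triples in $2W_1\times2W_2\times2W_3$, and
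\[
|W_1+W_2+W_3|\lesssim n_1n_2n_3/|S|\le\tau^*.
\]
Since $\tau^*\le|B|$, we may enlarge this sum by \eqref{eq:grow} to a block $W$ with $\tau^*\le|W|\lesssim\tau^*$. Finally, $W_j\subseteq W\cap\ker\phi_j$ gives $|\phi_jW||W_j|\le|2W|\lesssim\tau^*$. Thus $|\phi_jW|\lesssim\tau^*/n_j\le M_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Lemmas~\ref{lem:block} and~\ref{lem:tiles}(a) give $\tau\gtrsim\tau^*$. With \eqref{eq:taustar}, this gives $\tau\asymp\beta\asymp\tau^*$.

Take a maximal set of points $x\in\Omega$ whose translates $x+W$ are disjoint. It has at most $|\Omega+W|/|W|\lesssim G/\tau^*$ points. By maximality the sets $x+2W$ cover $\Omega$, and each has $j$th image of size $O(M_j)$. So Lemma~\ref{lem:tiles}(b) gives
\[
X\lesssim MG/\tau^*\asymp\max\{M,Y\}.
\]
Also $|\phi_j\Omega|\,k_{\{j\}}\le|\Omega+B|\lesssim G$, so $X_0\lesssim Y$. If $X_0\ge M$, then $M\lesssim Y$, and Lemma~\ref{lem:tiles}(c) gives $X\asymp Y$. If $X_0<M$, then $X=X_0$. In that case Lemma~\ref{lem:threeHBL}, with $V=\Omega$ and $|\phi_j\Omega|\le X_0/p_j$, shows that each term of $Y$ is $O(X_0)$.
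\end{proof}

The same tiles serve in parallel. Suppose that $P$ processors, each with its own cache of $M$ words, share the main memory. Let $X_P$ be the least possible number of words moved by the busiest processor.

\begin{corollary}\label{cor:par}
Every nest with three arrays satisfies $X_P\asymp\max\{Y/P,Y_P\}$, where
\[
Y_P:=\max\left\{\max_jp_j,\ \ \max_{J\ne\emptyset}\Big(\frac{G\prod_{j\in J}p_j}{Pk_J}\Big)^{1/|J|},\ \ \Big(\frac{G^2p_1p_2p_3}{P^2R}\Big)^{1/3}\right\}.
\]
\end{corollary}

\begin{proof}
Running the processors in turn shows that $PX_P\ge X$. Some processor executes a set $V$ of at least $G/P$ iterations, and $X_P\ge p_j|\phi_jV|$ for all $j$. So $X_P\gtrsim Y_P$ by Lemma~\ref{lem:threeHBL}.

Conversely, put $M'=\min\{M,Y_P\}$. Cover $\Omega$ as above for the budget $(M'/p_j)_j$, and deal the tiles out evenly. Each processor moves $O(M'+M'G/(P\tau^*))$ words. If $M'=Y_P$, then $\tau^*\ge G/P$, and this is $O(Y_P)$. Otherwise $M'=M<Y_P$, and it is $O(M+Y/P)$.
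\end{proof}

\section{Many Array Communication Bounds}\label{sec:many}

For a vector $v$ with nonnegative entries we write $|v|=\sum_jv_j$.

\subsection{Derivation of New Bounds}

An inequality \eqref{eq:hbl} must hold for large subsets of $\Omega$ as well as small ones. To prove Theorem~\ref{thm:lower}, we choose strides for which large sets reuse data much better than small sets can. The strides will be values of polynomials at a large integer $t$. The first lemma, which uses a minimal polynomial basis \cite{forney75}, shows that a small set cannot tell $t$ from an indeterminate.

\begin{lemma}\label{lem:lift}
Let $\mathcal A$ be a matrix over $\Z[T]$, and let $\ell\ge0$ be an integer. For all sufficiently large integers $t$, every integer vector $\xi$ with $\mathcal A(t)\xi=0$ equals $\Xi(t)$ for some vector $\Xi$ over $\Q[T]$ with $\mathcal A\Xi=0$. If $|\xi|_\infty\le t^\ell$, we may take $\deg\Xi\le\ell$.
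\end{lemma}

\begin{proof}
The kernel of $\mathcal A$ over $\Q[T]$ is a free direct summand. Choose a basis $v_1,\dots,v_k$ of least total degree. The leading coefficient vectors of the $v_i$ are independent, since a dependence would let us lower one degree. The matrix with columns $v_i$ has a left inverse over $\Q[T]$. Let $q$ be a common denominator of the coefficients of that inverse.

For large $t$, the rank of $\mathcal A(t)$ equals that of $\mathcal A$, so the $v_i(t)$ form a basis of its kernel. Hence $\xi=\sum_ic_iv_i(t)$ with $c_i\in q^{-1}\Z$. Put $\Xi=\sum_ic_iv_i$. The vectors $t^{-\deg v_i}v_i(t)$ converge to independent vectors. So for large $t$ we have $|c_i|t^{\deg v_i}\le C|\xi|_\infty$, with $C$ independent of $t$ and $\xi$. If $|\xi|_\infty\le t^\ell$ and $\deg v_i>\ell$, then $|c_i|\le C/t<1/q$, and so $c_i=0$.
\end{proof}

The next proof adapts the Wronskian argument that Guruswami and Kopparty used for subspace designs \cite{gk16}. The idea of combining such designs with Theorem~\ref{thm:HBL} is due to Brakensiek, Chen, Dhar and Zhang \cite{bcdz25}, who applied it to list recovery of codes.

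\begin{lemma}\label{lem:wronsk}
Let $N,\ell,r$ be positive integers with $r>mN$, and put $\theta=(\ell+mN)/(\ell+r)$. For all sufficiently large $t$ the following holds. Let $V\subseteq\{0,\dots,t^\ell-1\}^m$ have at most $N$ points, and suppose that $\sum_j(t+j)^rx_j$ is constant on $V$. Then $|V|\le\prod_j|V_j|^\theta$, where $V_j$ is the set of $j$th coordinates of $V$.
\end{lemma}

\begin{proof}
Translate $V$ so that it contains $0$. Introduce an unknown $\xi_{j,a}$ for each $a\in V_j$, and for each $x\in V$ the equation $\sum_j(T+j)^r\xi_{j,x_j}=0$. Up to renaming unknowns, only finitely many systems arise. At $T=t$ the system has the solution $\xi_{j,a}=a$. Lemma~\ref{lem:lift} therefore replaces $V$ by a set $\tilde V$ of tuples $(f_1,\dots,f_m)$ of rational polynomials of degree at most $\ell$, with $\sum_j(T+j)^rf_j=0$. Evaluation at $t$ undoes this replacement, so the sizes of the set and of its coordinate projections are unchanged.

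Let $U$ be a subspace of the span of $\tilde V$, with coordinate projections $U_j$. Let $U_+=\sum_j(T+j)^rU_j$, and put $w=\dim U_+\le mN$. Since $U$ lies in the kernel of the surjection $\bigoplus_jU_j\to U_+$,
\[
\dim U\le\sum_j\dim U_j-w.
\]
The Wronskian of a basis of $U_+$ is a nonzero polynomial of degree at most $w(\ell+r)$. Up to a scalar it does not depend on the basis. Choose a basis that extends one of $(T+j)^rU_j$. Then $\dim U_j$ columns of the Wronskian matrix are divisible by $(T+j)^{r-mN}$. This holds for each $j$, so
\[
(r-mN)\sum_j\dim U_j\le w(\ell+r).
\]
The two displays give $\dim U\le\theta\sum_j\dim U_j$. Now apply Theorem~\ref{thm:HBL} in the group generated by $\tilde V$.
\end{proof}

To bound $\beta$ from below we use the following observation. Suppose that some $V\subseteq\Omega$ has $|V|\ge q^\alpha/K$ and all $|\phi_jV|\le q$, where $q\ge M$. Write $M=q^\omega$. Every pair in \eqref{eq:hbl} has $C\ge1$, as a single point shows. Hence $CM^{|s|}\ge(Cq^{|s|})^\omega\ge|V|^\omega$, and so
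\begin{equation}\label{eq:betalow}
\beta(M,\dots,M)\ge M^\alpha K^{-\omega}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $N=M^m$, $r=\lceil(\sqrt m-1)\ell\rceil$ and $\kappa=(\ell+r)/\ell$. As $\ell\to\infty$, both $\kappa$ and $m\theta$ tend to $\sqrt m$. Fix $\ell$ so large that $r>mN$, that $m\theta\ge1$, and that $M^\kappa$ and $M^{m\theta}$ are at most $2M^{\sqrt m}$. Then take $t$ large, put $q=t^\ell\ge M$, and consider the nest
\[
\Omega=\{0,\dots,q-1\}^m,\qquad\phi_j(x)=(x_j,\,z(x)),\qquad z(x)=\sum_{i=1}^m(t+i)^rx_i.
\]
It has no repeated iterations, and $X_0\ge q\ge M$.

Suppose that all $|\phi_jV|\le M$, so that $|V|\le N$. Let $n_{j,z}$ be the number of values of $x_j$ on the part of $V$ where $z(x)=z$. Then $\sum_zn_{j,z}\le M$. By Lemma~\ref{lem:wronsk} and the inequality of arithmetic and geometric means,
\[
|V|\le\sum_z\prod_jn_{j,z}^\theta\le\sum_z\Big(\frac1m\sum_jn_{j,z}\Big)^{m\theta}\le M^{m\theta}.
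\]
Thus $\tau\le2M^{\sqrt m}$, and Lemma~\ref{lem:tiles}(c) gives the bound on $X$.

On the other hand, for large $t$ the form $z$ takes at most $m(t+m)^rq\le2mq^\kappa$ values on $\Omega$. One of its level sets has at least $q^{m-\kappa}/(2m)$ points, and the images of that set have size at most $q$. By \eqref{eq:betalow}, $\beta\ge M^{m-\sqrt m}/(4m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $\Omega=\{0,\dots,L-1\}^2$ with the subscripts $x$, $y$, $x+y$ and $x+ty$. Here $t$ is large in terms of $M$, and $L$ is large in terms of $t$. Applying \eqref{eq:betalow} with $V=\Omega$, $q=(t+1)L$ and $K=(t+1)^2$ gives $\beta\ge M^2/2$.

Let $V$ be a largest tile, and now write $|V|=M^2/K$. Regard the coordinates of its points as unknowns. Record each coincidence $\phi_jv=\phi_jv'$ as an equation, with $T$ in place of $t$. Only finitely many systems arise, so Lemma~\ref{lem:lift} applies. Substitute a transcendental real $\zeta$ for $T$ in the lifted solution. We obtain a set $\Gamma\subset\R^2$ of $M^2/K$ points on which each of $x$, $y$, $x+y$ and $x+\zeta y$ takes at most $M$ values.

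View $\Gamma$ as a bipartite graph. Call a set \emph{large} if it has at least $(2K)^{-O(1)}M$ elements, and \emph{small} if it has at most $(2K)^{O(1)}M$. Call a subgraph \emph{dense} if it has at least $(2K)^{-O(1)}M^2$ edges. Before applying BSG to a dense subgraph, we may delete the vertices on one side whose degree is below half the average. The set that BSG returns on that side then still meets a dense subgraph. We apply BSG three times.
\begin{enumerate}
\item Using $x+y$, we find a large set $A_1$ of $x$-values that meets a dense subgraph $\Gamma_1$. The set $A_1-A_1$ is small, by Pl\"unnecke-Ruzsa.
\item Using $x+\zeta y$ on $\Gamma_1$, we find a large $A_1'\subseteq A_1$ and a large set $A_2$ of $y$-values that meets a dense $\Gamma_2\subseteq\Gamma_1$, with $A_1'+\zeta\cdot A_2$ small.
\item Using $x+y$ on $\Gamma_2$, we find large sets $A_1''\subseteq A_1$ and $A\subseteq A_2$ with $A_1''+A$ small.
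\end{enumerate}
Consecutive sets in the list $-A,\ A_1'',\ A_1',\ -\zeta\cdot A$ have small difference sets. By Ruzsa's triangle inequality, $A-\zeta\cdot A$ is small. Since $A$ is large, the theorem on transcendental dilates gives $K\gtrsim e^{c\sqrt{\log M}}$ for an absolute $c>0$. Lemma~\ref{lem:tiles}(c) now gives $X\gtrsim KG/M\gtrsim K\XH$.
\end{proof}

\subsection{Attainability}

We now prove Theorem~\ref{thm:upper}. The plan is to grow a tile in small steps, each of which adds many copies of a configuration of bounded rank. Lemma~\ref{lem:pattern} supplies the configuration and is the source of the exponent $\rho$. Lemmas~\ref{lem:size}--\ref{lem:convex} carry out the growth. Lemma~\ref{lem:extremal} shows that only sets that behave like groups need to be tested in \eqref{eq:hbl}.

\subsubsection*{Patterns}

A \emph{pattern} of rank $u\ge1$ is a family of surjective homomorphisms $\psi_j:\Z^u\to\Z^{r_j}$, for $1\le j\le m$. The dimension count below is a standard one for general representations of quivers \cite{schofield92}.

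\begin{lemma}\label{lem:pattern}
For every $\delta>0$ there is an $N$ with the following property. For all $b,s\in[0,\infty)^m$ there are a pattern and a number $\gamma\ge0$ such that
\begin{enumerate}
\item[(i)] $\sum_js_j\rank\psi_jH\ge\gamma\rank H$ for all $H\le\Z^u$, with equality for $H=\Z^u$;
\item[(ii)] $\gamma\le(1+\delta)\,s\cdot b+\delta|s|$;
\item[(iii)] $\sum_j(u-r_j)b_j\le u\,(1+\rho|b|-1/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an integer $N\ge2m\max\{1,1/\delta\}$, and put $N'=N+2m$ and $e_j=\lceil N'b_j\rceil$. We claim that there are rational $e_j\times N$ matrices $\Psi_j$ such that every subspace $U\le\Q^N$ satisfies
\begin{equation}\label{eq:generic}
\sum_j(u-r_j)(e_j-r_j)\le u(N-u),\qquad\text{where }u=\dim U,\quad r_j=\dim\Psi_jU.
\end{equation}
Indeed, work over $\mathbb C$. For a fixed $U$, prescribing the ranks $r_j$ is a condition on $(\Psi_j)$ whose codimension is the left side of \eqref{eq:generic}. The right side is the dimension of the Grassmannian. So each of the finitely many tuples $(u,r_1,\dots,r_m)$ that violate \eqref{eq:generic} occurs only for $(\Psi_j)$ in a proper subvariety. Some rational point avoids all these subvarieties.

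Choose $U\ne0$ minimizing $\gamma:=\sum_js_jr_j/u$. Identify $U\cap\Z^N$ with $\Z^u$, and let $\psi_j$ be the restriction of $\Psi_j$, regarded as a map onto its image. Minimality gives (i). Comparison with $\Q^N$ gives $\gamma\le\sum_js_je_j/N$, and hence (ii).

The inequality $(r-u/\sqrt m)^2\ge0$ can be written as $r(u-r)\le u^2/m+\rho ur$. Combining it with \eqref{eq:generic} and $r_j\le e_j\le N'b_j+1$, we find
\[
N'\sum_j(u-r_j)b_j\le u(N-u)+\sum_jr_j(u-r_j)\le uN+\rho u\,(N'|b|+m)\le u\big(N'(1+\rho|b|)-m\big).
\]
Since $m/N'\ge1/N$, this gives (iii).
\end{proof}

\subsubsection*{Sizes of limiting groups}

To discard subpolynomial factors, we pass to an ultraproduct and use coarse pseudofinite dimension \cite{hrushovski13}. Fix a nonprincipal ultrafilter on the indices $\nu=1,2,\dots$, and take all limits in $\nu$ along it. Let ${}^*\Z$ be the ultrapower of $\Z$. An \emph{internal set} $A\subseteq{}^*\Z^D$ will mean the ultraproduct of finite nonempty sets $A_\nu\subseteq\Z^D$. A \emph{linear map} will mean the ultraproduct of integer linear maps. We use countable saturation: an internal set that is covered by countably many internal sets is covered by finitely many of them.

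A \emph{$\sigma$-group} is a subgroup of ${}^*\Z^D$ that is a countable union of internal sets. Sums, products, intersections and linear images of $\sigma$-groups are $\sigma$-groups. So is $W\cap\psi^{-1}W'$, for $\sigma$-groups $W,W'$ and a linear map $\psi$. A \emph{scale} is a sequence $n_\nu\to\infty$. At scale $n$, the \emph{sizes} of an internal set $A$ and a $\sigma$-group $W$ are
\[
\sz A:=\lim\frac{\log|A_\nu|}{n_\nu},\qquad\sz W:=\sup\{\sz A:A\subseteq W\text{ internal}\}.
\]
Both lie in $[0,\infty]$. We write $\sz\cdot_h$ for sizes at another scale $h$.

\begin{lemma}\label{lem:size}
Let $W,W'$ be $\sigma$-groups of finite size, and let $\psi$ be a linear map.
\begin{enumerate}
\item[(a)] We have $\sz W=\sz{\psi W}+\sz{W\cap\ker\psi}$. Consequently sizes add over products, and
\begin{align}
\sz{W+W'}+\sz{W\cap W'}&=\sz W+\sz{W'},\label{eq:modular}\\
\sz{\psi W+W'}-\sz{W'}&=\sz W-\sz{W\cap\psi^{-1}W'},\label{eq:preimage}
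\end{align}
whenever the sums are defined. In particular, enlarging $W$ increases $\sz{\psi W+W'}$ by no more than it increases $\sz W$.
\item[(b)] For every $\eta>0$ there is a finite chain of $\sigma$-groups from $0$ to $W$ in which consecutive sizes differ by at most $\eta$.
\item[(c)] If an ultraproduct of lattice boxes has infinite size, then the group it generates contains $\sigma$-groups of every finite size.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An internal $A\subseteq W$ satisfies $|A|\le|\psi A|\,|(A-A)\cap\ker\psi|$, which gives one inequality. Conversely, by saturation, each internal subset of $\psi W$ lies in $\psi A$ for some internal $A\subseteq W$. For internal $A'\subseteq W\cap\ker\psi$ we have $|A+A'|\ge|\psi A||A'|$. This gives the other inequality.

Applying this identity to a projection and to addition on $W\times W'$ gives the product rule and \eqref{eq:modular}. Applying it to $W\cap\psi^{-1}W'$, whose image is $\psi W\cap W'$, and then using \eqref{eq:modular}, gives \eqref{eq:preimage}.

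(b) Choose an internal $A\subseteq W$ with $\sz A\ge\sz W-\eta/2$. For a sequence $t=(t_\nu)$ of powers of two, let
\[
W_t:=\{x\in W:|x|_\infty\le kt\text{ for some ordinary integer }k\}.
\]
Let $c_\nu$ be the number of dyadic cubes of side $t_\nu$ that meet $A_\nu$, and put $g(t)=\lim n_\nu^{-1}\log(|A_\nu|/c_\nu)$. We claim that
\[
g(t)\le\sz{W_t}\le g(t)+\eta/2.
\]
For the first inequality, take differences of points of $A$ in the fullest cube. For the second, an internal $A'\subseteq W_t$ lies in $\{|x|_\infty\le kt\}$ for some fixed $k$, by saturation. We can choose $c_\nu/(2k+2)^D$ points of $A_\nu$ at mutual distance greater than $2kt_\nu$. The corresponding translates of $A'_\nu$ are disjoint. So $\sz A-g(t)+\sz{A'}\le\sz{A+A'}\le\sz W$, which proves the claim.

As $t_\nu$ runs through $1,2,4,\dots$, the number $c_\nu$ decreases from $|A_\nu|$ to at most $2^D$, by factors of at most $2^D$. We can therefore choose an increasing list of sequences $t$ on which $g$ takes all multiples of $\eta/2$ in $[0,\sz A]$. The groups $W_t$, together with $0$ and $W$, form the chain.

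(c) Given $L\ge0$, use \eqref{eq:cover} to shrink the $\nu$th box until it has $e^{Ln_\nu}$ lattice points, up to a factor $4^D$. By \eqref{eq:cover} again, each fixed sumset of the resulting internal set has size $L$. So does the group it generates, by saturation.
\end{proof}

\subsubsection*{Growing a tile}

Fix a sequence of nests of depth $d$ with $m$ arrays, and a scale $n$. We write $\phi_j$ and $B$ for the ultraproducts of their maps and boxes, and put $E_0:=\bigcup_kkB$.

Given a pattern and $\sigma$-groups $W\subseteq E\subseteq E_0$, identify $E^u$ with the group of homomorphisms $z:\Z^u\to E$. The copies of the pattern in $E$ modulo $W$ form the $\sigma$-group
\[
\mathcal H(W,E):=\{z\in E^u:\ \phi_jz(\ker\psi_j)\subseteq\phi_jW\text{ for all }j\}.
\]
Membership can be tested on a basis of each $\ker\psi_j$, which has $u-r_j$ elements. So $\mathcal H(W,E)$ is the preimage of $\prod_j(\phi_jW)^{u-r_j}$ under a linear map $E^u\to\prod_j(\phi_jE)^{u-r_j}$. At any scale at which $E$ has finite size, \eqref{eq:preimage} gives
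\begin{equation}\label{eq:copies}
\sz{\mathcal H(W,E)}\ge u\sz E-\sum_j(u-r_j)\big(\sz{\phi_jE}-\sz{\phi_jW}\big).
\end{equation}

\begin{lemma}\label{lem:step}
Suppose that the pattern satisfies Lemma~\ref{lem:pattern}(i). Let $W$ and $S\subseteq\mathcal H(W,E)$ be $\sigma$-groups of finite size with $\sz S\ge u(\sz W+\eta)$, where $\eta>0$. Then there is a $\sigma$-group $W^+$ with $W\subseteq W^+\subseteq E$ such that $\iota:=\sz{W^+}-\sz W$ lies in $[\eta,2\eta]$ and
\[
\sum_js_j\big(\sz{\phi_jW^+}-\sz{\phi_jW}\big)\le\gamma\iota.
\]
\end{lemma}

\begin{proof}
Identify $S^u$ with $\Z^u\otimes S$. Define $\ev(v\otimes z)=z(v)$, and put $W^+=W+\ev(S^u)$. Since $S\subseteq(W^+)^u$, we have $\iota\ge\eta$. Take a chain in $S$ with steps of at most $\eta/u$. By Lemma~\ref{lem:size}(a), the corresponding values of $\iota$ rise from $0$ in steps of at most $\eta$. After replacing $S$ by a member of this chain, we may assume that $\iota\in[\eta,2\eta]$.

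Let $\mathcal N=S^u\cap\ev^{-1}W$ and $\mathcal N_j=S^u\cap(\phi_j\ev)^{-1}(\phi_jW)$. By \eqref{eq:preimage},
\[
\iota=u\sz S-\sz{\mathcal N},\qquad\sz{\phi_jW^+}-\sz{\phi_jW}=u\sz S-\sz{\mathcal N_j}.
\]
Put $\hat\psi_j=\psi_j\otimes1$. Its kernel on $S^u$ is $(\ker\psi_j)\otimes S$, which has size $(u-r_j)\sz S$. The group $\mathcal N_j$ contains this kernel, by the definition of $\mathcal H$, and it also contains $\mathcal N$. Hence $\sz{\mathcal N_j}\ge(u-r_j)\sz S+\sz{\hat\psi_j\mathcal N}$. Since $\sum_js_jr_j=\gamma u$, we obtain
\[
\sum_js_j\big(\sz{\phi_jW^+}-\sz{\phi_jW}\big)\le\gamma u\sz S-\sum_js_j\sz{\hat\psi_j\mathcal N}.
\]

It remains to show that $\sum_js_j\sz{\hat\psi_j\mathcal N}\ge\gamma\sz{\mathcal N}$, and we may assume $\gamma>0$. The map $\hat\psi_j$ is the ultrapower of the map that applies $\psi_j$ to each component of $(\Z^u)^{du}$. For a subgroup $H$ of this product, let $H_i$ consist of the $i$th components of those elements whose earlier components vanish. Then $\rank H=\sum_i\rank H_i$ and $\rank\hat\psi_jH\ge\sum_i\rank\psi_jH_i$. So by (i), Theorem~\ref{thm:HBL} holds on the product with exponents $s_j/\gamma$. Apply it to the sets $A_\nu$ for each internal $A\subseteq\mathcal N$.
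\end{proof}

Lemma~\ref{lem:step} controls one weighted sum of the images. To control each image separately, we update the weights after every step, as in Blackwell's approachability theorem \cite{blackwell56}. We must also allow for groups far larger than the cache. Let $\mathcal D$ be the set of vectors $(\sz{\phi_jE}_h)_j$, where $h$ is a scale with $h_\nu/n_\nu\to\infty$ and $E\subseteq E_0$ is a $\sigma$-group with $\sz E_h=1$.

\begin{lemma}\label{lem:extend}
Let $W_0\subseteq E\subseteq E_0$ be $\sigma$-groups with $\sz{W_0}<\infty$. Let $f\in[0,1]^m$ and $a>0$. Suppose that either
\begin{enumerate}
\item[(A)] $w:=\sz E-\sz{W_0}$ satisfies $a<w<\infty$, and $\sz{\phi_jE}-\sz{\phi_jW_0}=wf_j$ for all $j$; or
\item[(B)] $E=E_0$ and $f\in\mathcal D$.
\end{enumerate}
Then for every $\epsilon>0$ there is a $\sigma$-group $W$ of finite size, with $W_0\subseteq W\subseteq E$, such that
\[
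\sz W\ge\sz{W_0}+a(1-\rho|f|),\qquad\sz{\phi_jW}\le\sz{\phi_jW_0}+af_j+\epsilon\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Put $\lambda=1-\rho|f|$. If $\lambda\le0$, take $W=W_0$. Otherwise put $b=f/\lambda$, so that $\lambda(1+\rho|b|)=1$. For $W$ of finite size between $W_0$ and $E$, define its gain and its excesses by
\[
\Delta=\sz W-\sz{W_0},\qquad x_j=\sz{\phi_jW}-\sz{\phi_jW_0}-b_j\Delta.
\]
Let $s_j=\max\{x_j,0\}$. By Lemma~\ref{lem:size}(a), $s_j\le\Delta$. Fix $\delta>0$, take $N$ from Lemma~\ref{lem:pattern}, and fix $\eta>0$. In case (A) we require $\eta\le(w-a)\lambda/N$. We claim that as long as $\Delta<a\lambda$, Lemma~\ref{lem:step} applies to $W$ with these weights $s$ and with
\begin{equation}\label{eq:gamma}
\gamma\le(1+\delta)\,s\cdot b+\delta|s|.
\end{equation}

In case (A), put $F_j=\sz{\phi_jE}-\sz{\phi_jW}=b_j(w\lambda-\Delta)-x_j$. Since $0\le F_j\le wf_j$,
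\[
\bar w:=w-\Delta-\rho|F|\ge w\lambda-\Delta>(w-a)\lambda.
\]
Since $s\cdot x\ge0$, it follows that $s\cdot F/\bar w\le s\cdot b$. So the pattern that Lemma~\ref{lem:pattern} gives for $F/\bar w$ and $s$ satisfies \eqref{eq:gamma}. By \eqref{eq:copies} and (iii),
\[
\sz{\mathcal H(W,E)}\ge u\sz E-u\big(\bar w+\rho|F|-\bar w/N\big)=u\big(\sz W+\bar w/N\big).
\]
We may therefore take $S=\mathcal H(W,E)$.

In case (B), use the pattern for $b$ and $s$. Let $E'$ and $h$ witness that $f\in\mathcal D$. At scale $h$, \eqref{eq:copies} and (iii) give
\[
\sz{\mathcal H(0,E')}_h\ge u-\lambda\sum_j(u-r_j)b_j\ge u\lambda/N>0.
\]
By saturation, for some fixed $k$ the set $\mathcal H(0,E_0)\cap(kB)^u$ has positive size at scale $h$. It thus has infinite size at scale $n$. It is an ultraproduct of lattice boxes, so Lemma~\ref{lem:size}(c) provides $S\subseteq\mathcal H(0,E_0)\subseteq\mathcal H(W,E_0)$ of the required size. This proves the claim.

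Start from $W_0$, and replace $W$ by $W^+$ until $\Delta\ge a\lambda$. Each step gains between $\eta$ and $2\eta$, so the process stops with $\Delta\le a\lambda+2\eta$. A step of gain $\iota$ changes $x$ by a vector $v$ with
\[
|v_j|\le(1+b_j)\iota,\qquad s\cdot v\le(\gamma-s\cdot b)\iota\le\delta\,(s\cdot b+|s|)\,\iota.
\]
The new weights $s^+$ therefore satisfy
\[
\sum_j(s_j^+)^2\le\sum_j(s_j+v_j)^2\le\sum_js_j^2+C(\delta+\eta)\iota,
\]
where $C$ depends only on $m$, $a$ and $b$. At the end, $\sum_js_j^2\le C(\delta+\eta)(a+2\eta)$, and
\[
\sz{\phi_jW}-\sz{\phi_jW_0}=b_j\Delta+x_j\le af_j+2\eta b_j+s_j.
\]
Choosing first $\delta$ and then $\eta$ small enough proves the lemma.
\end{proof}

The \emph{profile} of $W$ is $(\sz W;\sz{\phi_1W},\dots,\sz{\phi_mW})$. Let $\mathcal C$ be the convex set of all sums of two terms: a convex combination of profiles of $\sigma$-groups of finite size in $E_0$, and a nonnegative combination of vectors $(1;f)$ with $f\in\mathcal D$. Both combinations are finite.

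\begin{lemma}\label{lem:convex}
For every $(y_0;y)\in\mathcal C$ and $\epsilon>0$, there is a $\sigma$-group $W\subseteq E_0$ of finite size with
\[
\sz W\ge y_0-\rho|y|-\epsilon,\qquad\sz{\phi_jW}\le y_j+\epsilon\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:extend}(B) adds the multiples of vectors $(1;f)$ one at a time, so it suffices to treat a convex combination. By rational approximation, we may assume that this is the average of the profiles of $E_1,\dots,E_k$, with repetitions allowed.

We first arrange these groups in a chain, as is done with subgroups in \cite{dr16}. Replacing two groups by their sum and intersection preserves the sum of their sizes, by \eqref{eq:modular}. It does not increase the sum of the sizes of their $j$th images, because $\phi_j(E\cap E')\subseteq\phi_jE\cap\phi_jE'$. So it only strengthens the statement to be proved. After $k-1$ such replacements, one group contains all the others. Repeating this on the others, we may assume that $E_1\subseteq\dots\subseteq E_k$.

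We now prove the statement for the average of the first $i$ profiles, with $W\subseteq E_i$, by induction on $i$. For $i=1$, take $W=E_1$. Given the group $W_0$ for $i-1$, apply Lemma~\ref{lem:extend}(A) with $E=E_i$ and $a=w/i$. If $w=0$, keep $W=W_0$. In either case
\begin{align*}
\sz W&\ge\Big(1-\frac1i\Big)\sz{W_0}+\frac1i\Big(\sz{E_i}-\rho\sum_j\sz{\phi_jE_i}\Big),\\
\sz{\phi_jW}&\le\Big(1-\frac1i\Big)\sz{\phi_jW_0}+\frac1i\sz{\phi_jE_i}+\epsilon.
\end{align*}
The errors can be taken arbitrarily small, so this completes the induction.
\end{proof}

\subsubsection*{From sets to groups}

The last lemma concerns a single nest. It combines the convolution argument behind Ball's inequality for Brascamp-Lieb constants (see \cite{bcct08}) with a penalty term. Comparing an extremizer with its sums and fibers is also the strategy of \cite{ggmt}.

\begin{lemma}\label{lem:extremal}
Fix $d$, $m$ and $s\in[0,\infty)^m$. Let $V$ maximize
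\[
\Phi(V):=\log|V|-\sum_js_j\log|\phi_jV|-\sqrt{\log|V|}
\]
over the nonempty subsets of $\Omega$, and put $h=\log|V|$. There is $V'\subseteq V$ with $|V'|\ge e^{h-o(h)}$ and $|kV'-kV'|\le e^{h+o(h)}$ for each fixed $k$. The error terms, as $h\to\infty$, are uniform over nests.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $s$. Put $r(z)=|V\cap(z-V)|$ and $r_j(y)=|\phi_jV\cap(y-\phi_jV)|$. Then $\sum_zr(z)=|V|^2$ and $\sum_yr_j(y)=|\phi_jV|^2$.

Cover $\Omega+\Omega$ by $2^d$ disjoint translates of $\Omega$. Classify the points $z\in V+V$ by the translate containing $z$, and by the dyadic ranges of $r(z)$ and of all $r_j(\phi_jz)$. There are $h^{O(1)}$ classes, so one class $Z$ satisfies
\begin{equation}\label{eq:class}
\sum_{z\in Z}r(z)\ge|V|^2h^{-O(1)}.
\end{equation}
Choose $z_0\in Z$, and let $U=V\cap(z_0-V)$. Then $|U|=r(z_0)$ and $|\phi_jU|\le r_j(\phi_jz_0)$. Consequently
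\[
|V|^2h^{-O(1)}\le|U||Z|\le2|V|^2,\qquad|\phi_jU||\phi_jZ|\le2|\phi_jV|^2.
\]
Both $U$ and a translate of $Z$ lie in $\Omega$, so $\Phi(U)+\Phi(Z)\le2\Phi(V)$. Substituting the last display gives
\[
\sqrt{\log|U|}+\sqrt{\log|Z|}\ge2\sqrt h-O(\log h).
\]
Write $\log|U|=(1-\xi)h$ with $\xi\in[0,1]$. Then $\log|Z|\le(1+\xi)h+\log2$, so $\sqrt{1-\xi}+\sqrt{1+\xi}\ge2-o(1)$. This forces $\xi=o(1)$, and hence $|Z|\le e^{h+o(h)}$.

By \eqref{eq:class}, BSG applies to $\{(x,x')\in V^2:x+x'\in Z\}$, with $N=\max\{|V|,|Z|\}$ and $K=e^{o(h)}$. The Pl\"unnecke-Ruzsa inequality then gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound on $X$ follows from the bound on $\beta$ with $\varepsilon/2$, from Lemma~\ref{lem:tiles}(c), and from $\tau\le\prod_jM_j$.

Suppose that the bound on $\beta$ fails for some $d$, $m$ and $\varepsilon$. Then there is a sequence of nests and budgets whose $\nu$th member has $\beta\ge\nu(\prod_jM_j)^{\rho+\varepsilon}\tau$. We suppress the index $\nu$. By \eqref{eq:inj}, $\beta\le\prod_jM_j$, so $n:=\sum_j\log M_j$ is a scale. Put $\mu_j=\lim n^{-1}\log M_j$ and $\bar\tau=\lim n^{-1}\log\tau$. Then $|\mu|=1$, and
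\begin{equation}\label{eq:contra}
\lim n^{-1}\log\beta\ge\bar\tau+\rho+\varepsilon.
\end{equation}

\emph{An inequality for groups.} Suppose that a $\sigma$-group $W\subseteq E_0$ has $\sz{\phi_jW}\le\mu_j+\eta$ for all $j$, where $\eta>0$. Then $\sz W\le\bar\tau+m\eta$, by saturation and Lemma~\ref{lem:tiles}(a). By Lemma~\ref{lem:convex}, every $(y_0;y)\in\mathcal C$ with all $y_j\le\mu_j+\eta$ therefore has $y_0\le\bar\tau+\rho+2m\eta$. So the point $(\bar\tau+\rho+\varepsilon/2;\mu)$ has positive distance from the convex set $\mathcal C+(-\infty,0]\times[0,\infty)^m$.

Separating the point from this set gives $s_0\ge0$, $s\in[0,\infty)^m$ and $c\in\R$ with
\[
s_0y_0-s\cdot y\le c<s_0(\bar\tau+\rho+\varepsilon/2)-s\cdot\mu\qquad\text{for all }(y_0;y)\in\mathcal C.
\]
Since $0\in\mathcal C$, we have $c\ge0$, and hence $s_0>0$. Normalize so that $s_0=1$. Then
\begin{equation}\label{eq:sep}
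\sz W-\sum_js_j\sz{\phi_jW}\le c\ \text{ for all }W\subseteq E_0\text{ of finite size},\qquad s\cdot f\ge1\ \text{ for all }f\in\mathcal D.
\end{equation}

\emph{An inequality for all sets.} Put $\eta=\varepsilon/8$. In each nest, let $V$ maximize the functional $\Phi$ of Lemma~\ref{lem:extremal} with exponents $s_j+\eta$. We claim that $\lim\Phi(V)/n\le c$.

Suppose not. Then $h=\log|V|\ge\Phi(V)$ is a scale, and $\theta:=\lim h/n$ lies in $(0,\infty]$. Put $g_j=\lim h^{-1}\log|\phi_jV|$. By \eqref{eq:inj}, $|g|\ge1$, so
\begin{equation}\label{eq:g}
0\le\lim\Phi(V)/h\le1-s\cdot g-\eta.
\end{equation}
Let $E\subseteq E_0$ be the $\sigma$-group generated by $V'-V'$, with $V'$ from Lemma~\ref{lem:extremal}. Then $\sz E_h=1$. The group $E\cap\ker\phi_j$ contains a translate of the largest fiber of $\phi_j$ on $V'$. So its size at scale $h$ is at least $1-g_j$, and $f_j:=\sz{\phi_jE}_h\le g_j$.

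If $\theta=\infty$, then $f\in\mathcal D$, and \eqref{eq:g} gives $s\cdot f\le1-\eta$. If $\theta<\infty$, then $E$ has finite size at scale $n$, and
\[
\sz E-\sum_js_j\sz{\phi_jE}\ge\theta(1-s\cdot g)\ge\lim\Phi(V)/n>c.
\]
Both conclusions contradict \eqref{eq:sep}, which proves the claim.

Every nonempty $U\subseteq\Omega$ has $\Phi(U)\le\Phi(V)$. By \eqref{eq:inj}, it also has $\sqrt{\log|U|}\le\eta\sum_j\log|\phi_jU|+1/\eta$. So \eqref{eq:hbl} holds with exponents $s_j+2\eta$ and with $\log C=\Phi(V)+1/\eta$. Therefore
\[
\lim n^{-1}\log\beta\le c+s\cdot\mu+2\eta<\bar\tau+\rho+\tfrac34\varepsilon,
\]
which contradicts \eqref{eq:contra}.
\end{proof}

\section{Results for Convolution Layers}\label{sec:cnn}

To illustrate Theorem~\ref{thm:three}, take the seven-loop layer of \cite{chen22}, with output size $w_O\times h_O$, filter size $w_F\times h_F$ and positive strides $\sigma_w,\sigma_h$. Add a group index $i_0$ and positive dilations $\delta_w,\delta_h$:
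\begin{align*}
\mathrm{Output}(i_0,i_1,i_3,i_4,i_5)\mathrel{+}={}&\mathrm{Input}(i_0,i_1,i_2,\ \sigma_wi_4+\delta_wi_6,\ \sigma_hi_5+\delta_hi_7)\\
&\times\mathrm{Filter}(i_0,i_2,i_3,i_6,i_7).
\end{align*}
Any two of the three accesses determine the iteration, so $k_J=1$ for $|J|\ge2$. A triangle is determined by its side in the kernel of the Input access. That side has $i_0=i_1=i_2=i_3=0$ and $\sigma_wi_4+\delta_wi_6=\sigma_hi_5+\delta_hi_7=0$. Counting solutions gives
\[
R=(2r_w-1)(2r_h-1),\qquad r_w=\Big\lceil\gcd(\sigma_w,\delta_w)\min\Big\{\frac{w_O}{\delta_w},\frac{w_F}{\sigma_w}\Big\}\Big\rceil,
\]
with $r_h$ defined in the same way. Let $|I|$, $|F|$ and $|O|$ count the entries actually used. For all values of the parameters,
\[
X\asymp\max\left\{p_I|I|+p_F|F|+p_O|O|,\ \ \frac{(p_Ip_F+p_Ip_O+p_Fp_O)\,G}{M},\ \ \frac{(p_Ip_Fp_O)^{1/2}\,G}{(r_wr_hM)^{1/2}}\right\}.
\]
Under the assumptions of \cite{chen22} we have $r_wr_h\asymp w_Fh_F/(\sigma_w\sigma_h)$, and we recover their single processor bound up to constants. The two gradient computations use the same access maps, so the formula covers them as well. For a general three-array nest, $k_J$ and $R$ count integer points in polytopes of dimension at most $3d$. For fixed $d$, they can be computed in time polynomial in the bit length of the nest \cite{barvinok94}.

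\section{Conclusion}

We have found how far HBL inequalities determine communication when strides and loop bounds are free parameters. With three arrays they determine it up to a constant, and a count of triangles takes the place of the small filter analysis. With $m\ge4$ arrays of one-word entries, they determine it up to a factor $M^{m-2\sqrt m+o(1)}$, and this exponent is optimal.

Several questions remain. The constants in Theorem~\ref{thm:three} grow with the depth, and we have not optimized them. The proof of Theorem~\ref{thm:upper} gives no explicit constant and no efficient way to find the tiles. For four arrays, we do not know whether the factor $e^{c\sqrt{\log M}}$ has the right form. Finally, we do not know whether a polynomial gap can occur when the strides and loop bounds are themselves polynomial in $M$.

\end{document}
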